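# A Concavity Proof of the Policy-Gradient Formulas for Markov Decision Processes under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hafsi, Mekkaoui, Pham and Yan on the directional derivatives of a finite-horizon Wasserstein robust Bellman recursion with respect to the policy parameter. Up to a uniform error $o(h)$, moving the parameter by $hr$ has the same effect as freezing the policy and adding $h$ times a fixed function to the reward. The robust value is concave in the reward, so the new difference quotients are monotone and converge automatically. One concavity inequality then handles the maximization over the dual multiplier. The argument also strengthens the result. Existence of the derivatives, their backward recursion and the primal formula need no stability assumption on compact state–action spaces. The dual formula needs only one of the two original stability conditions, and it holds at every optimal multiplier.

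## 1. Introduction

A robust Markov decision process (MDP) evaluates a policy against the least favorable transition law in a prescribed family. To improve a parametric policy by a gradient method, one must differentiate this worst-case value. The least favorable law moves with the policy and need not be unique, so in general only one-sided derivatives exist.

Hafsi, Mekkaoui, Pham and Yan [5] compute these derivatives when the family is a Wasserstein ball. Their main differentiability result, [5, Theorem 3.15], expresses them through the optimal multipliers and transport minimizers of the dual problem. It rests on a backward induction on the derivatives [5, Proposition 3.14]. At each stage one differentiates an inner minimum, applies Danskin's theorem to an outer maximum, and differentiates the policy integral. Pointwise convergence must then be upgraded to uniform convergence before the next stage can begin. Two equicontinuity assumptions make these steps possible.

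We replace this induction by a single comparison with a problem that is concave in the perturbation.

**Related work.** Robust dynamic programming goes back to Iyengar [7] and Nilim and El Ghaoui [13], and the duality we use is due to Blanchet and Murthy [2]. For finite robust MDPs, Wang, Ho and Petrik [16] and Li, Kuhn and Sutter [10] exploit weak convexity of the robust cost in the policy. That approach uses Lipschitz gradients, which are not assumed here. Tamar et al. [14] apply the envelope theorem of Milgrom and Segal [12] to Markov coherent risk measures, and interpret the gradient as the value of an MDP with score-weighted costs.

Our comparison is related to this interpretation. It may also be read as a first-order robust form of the performance difference lemma of Kakade and Langford [8], for which Li, Lan and Zhao [11] give a robust inequality. The envelope lemma below is the classical concave case of the theorem of Danskin [3] and Valadier [15], and we include its standard proof. Joint convexity is likewise a classical tool in sensitivity analysis; see Hogan [6] and, for multistage problems, Le Franc et al. [4]. The derivative formulas themselves are those of [5], which contains the only earlier proof known to us.

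**Our main contributions.**

1. **Concave approximation.** A policy perturbation agrees to first order with a reward perturbation (Proposition 3.1).
2. **Directional derivatives.** One argument proves Theorem 3.15 of [5] together with Propositions 3.14 and 3.17 there, under fewer hypotheses (Theorem 3.3). It does not follow perturbed optimizers along subsequences, and it does not need the derivative to be continuous in the state.
3. **Finite spaces and vector gradients.** The finite-state theorem and the vector-valued recursion of [5] follow as corollaries, the latter now without stability conditions.

The ascent scheme and the numerical study of [5] are not considered here.

**Outline of the paper.** Section 2 sets up the model. Section 3 contains the proof and its corollaries. Section 4 gives two examples on the role of the stability conditions. Appendix A verifies the dynamic programming principle, so that no result of [5] is used.

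## 2. Problem formulation

### 2.1. Notations

- The state space $\mathcal X\subset\mathbb R^d$, the action space $A\subset\mathbb R^m$ and the parameter set $\Theta\subset\mathbb R^{d_\theta}$ are compact. The horizon is $T\ge1$, and $\mathcal T=\{0,\dots,T-1\}$.
- We fix $q\ge1$ and $\varepsilon>0$, and put $c(x',y)=\|x'-y\|^q$. The $q$-Wasserstein distance $\mathcal W_q$ metrizes weak convergence on the compact space $\mathcal P(\mathcal X)$ of probability measures.
- A direction $r$ is *feasible* at $\theta$ if $\theta+hr\in\Theta$ for all $h$ in some interval $[0,h_0]$ with $h_0>0$.
- The limits of $(\phi(\theta+hr)-\phi(\theta))/h$ as $h\downarrow0$ and $h\uparrow0$ are written $D_\theta^+\phi[r]$ and $D_\theta^-\phi[r]$. Statements about the former presuppose that $r$ is feasible, and statements about the latter that $-r$ is. Note that
$$D_\theta^-\phi[r]=-D_\theta^+\phi[-r].\tag{2.1}$$

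### 2.2. Robust MDP setting

We are given rewards $f(t,x,a,y)$ and $g(x)$, nominal kernels $\mathbb P_t^0(x,a,\cdot)$, and policies $\pi_t^\theta(x,da)=\pi_t^\theta(x,a)\,\nu(da)$. The standing assumptions of [5] are in force throughout.

**Assumption 2.1.** For every $t\in\mathcal T$:

(i) The functions $f(t,\cdot)$ and $g$ are continuous, and $(x,a)\mapsto\mathbb P^0_t(x,a,\cdot)$ is weakly continuous.

(ii) For each $\varphi\in C(A)$, the integral $\int\varphi(a)\,\pi_t^\theta(x,da)$ and its $\theta$-gradient are continuous in $(\theta,x)$. The score $\nabla_\theta\log\pi_t^\theta(x,a)$ exists and has norm at most a constant $C_\pi$.

Let $\mathbb B_t(x,a)=\{\mathbb P:\mathcal W_q(\mathbb P,\mathbb P_t^0(x,a,\cdot))\le\varepsilon\}$, a compact set. The robust value is
$$V_t^\theta(x)=\inf\ \mathbb E\Big[\sum_{l=t}^{T-1}f(l,X_l,a_l,X_{l+1})+g(X_T)\Big].$$
Here $X_t=x$, $a_l\sim\pi_l^\theta(X_l,\cdot)$ and $X_{l+1}\sim\mathbb P_l(X_l,a_l,\cdot)$. The infimum runs over Borel kernels with $\mathbb P_l(x,a,\cdot)\in\mathbb B_l(x,a)$ for all $(l,x,a)$.

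### 2.3. Duality and dynamic programming

For $v\in C(\mathcal X)$ and $\lambda\ge0$, set
$$\mathcal L_tv(\lambda;x,a)=\int\min_{y\in\mathcal X}\big\{f(t,x,a,y)+v(y)+\lambda c(x',y)\big\}\,\mathbb P_t^0(x,a,dx')-\varepsilon^q\lambda .$$
Wasserstein duality [2, Theorem 1] states that, for every such $v$,
$$\mathcal G_tv(x,a):=\min_{\mathbb P\in\mathbb B_t(x,a)}\int\big(f(t,x,a,y)+v(y)\big)\,\mathbb P(dy)=\sup_{\lambda\ge0}\mathcal L_tv(\lambda;x,a).\tag{2.2}$$

**Lemma 2.2.** *The operator $\mathcal G_t$ maps $C(\mathcal X)$ into $C(\mathcal X\times A)$. It is monotone, concave and $1$-Lipschitz for the supremum norm. The supremum in (2.2) is attained, and every maximizer is at most $2M/\varepsilon^q$, where $M=\|f\|_\infty+\|v\|_\infty$.*

*Proof.* Monotonicity, concavity and the Lipschitz bound hold for each integral over $\mathbb P$ in (2.2), and they pass to the minimum. Continuity is preserved by optimization over a fixed compact set. On compact spaces it is also preserved by integration against a weakly continuous kernel. Hence $\mathcal L_tv$ is jointly continuous. Since $\mathcal L_tv(0;\cdot)\ge-M$, while the choice $y=x'$ gives $\mathcal L_tv(\lambda;\cdot)\le M-\varepsilon^q\lambda$, only $\lambda\in[0,2M/\varepsilon^q]$ matters. The remaining claims follow. ∎

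Write $\pi_t^\theta\varphi(x)=\int\varphi(x,a)\,\pi_t^\theta(x,da)$. The dynamic programming principle (Appendix A) reads
$$V_T^\theta=g,\qquad V_t^\theta=\pi_t^\theta G_t^\theta,\qquad\text{where } G_t^\theta:=\mathcal G_tV_{t+1}^\theta.\tag{2.3}$$
These functions are continuous, and bounded uniformly in $\theta$. We put $F_t^\theta=\mathcal L_tV_{t+1}^\theta$ and introduce the optimizer sets
$$\begin{aligned}
\mathcal P_t^*(x,a,\theta)&=\operatorname*{argmin}_{\mathbb P\in\mathbb B_t(x,a)}\int\big(f(t,x,a,y)+V_{t+1}^\theta(y)\big)\,\mathbb P(dy),\\
\Lambda_t^{*,\theta}(x,a)&=\operatorname*{argmax}_{\lambda\ge0}F_t^\theta(\lambda;x,a),\\
Y^*_{t,\theta,\lambda}(x,a;x')&=\operatorname*{argmin}_{y\in\mathcal X}\big\{f(t,x,a,y)+V_{t+1}^\theta(y)+\lambda c(x',y)\big\}.
\end{aligned}$$
Fix any $\Lambda<\infty$ such that $[0,\Lambda]$ contains all the sets $\Lambda_t^{*,\theta}(x,a)$. Lemma 2.2 provides one.

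## 3. Robust policy gradient representation

### 3.1. A concave approximation

Fix $\theta\in\Theta$ and a feasible direction $r$, and define the score term
$$s_t(x)=\int G_t^\theta(x,a)\,\langle\nabla_\theta\log\pi_t^\theta(x,a),r\rangle\,\pi_t^\theta(x,da).$$
For $h\in[0,h_0]$, we keep the policy $\pi^\theta$ and add $hs_t$ to the reward:
$$\widetilde V_T^h=g,\qquad \widetilde V_t^h=\pi_t^\theta\,\mathcal G_t\widetilde V_{t+1}^h+h\,s_t.\tag{3.1}$$

**Proposition 3.1.** *The function $\widetilde V_t^h(x)$ is continuous in $x$ and concave in $h$. With $C=\sum_t\|s_t\|_\infty$,*
$$\|\widetilde V_t^h-V_t^\theta\|_\infty\le Ch,\qquad\|V_t^{\theta+hr}-\widetilde V_t^h\|_\infty=o(h)\quad\text{as }h\downarrow0.\tag{3.2}$$

*Proof.* Write $\pi^h=\pi_t^{\theta+hr}$ and $K=C_\pi\|r\|$, and let $\varphi\in C(\mathcal X\times A)$. The score bound gives $|\partial_h\pi^h(x,a)|\le Ke^{Kh_0}\pi^0(x,a)$, so we may differentiate under the integral:
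$$\partial_h\,\pi^h\varphi(x)=\int\varphi(x,a)\,\langle\nabla_\theta\log\pi_t^{\theta+hr}(x,a),r\rangle\,\pi^h(x,da).$$
This is bounded by $K\|\varphi\|_\infty$. It is also jointly continuous in $(h,x)$. Indeed, replacing $\varphi(x,\cdot)$ by $\varphi(x_0,\cdot)$ changes it by at most $K\|\varphi(x,\cdot)-\varphi(x_0,\cdot)\|_\infty$, and Assumption 2.1(ii) applies to the fixed function $\varphi(x_0,\cdot)$. Thus $s_t$ is continuous, and the mean value theorem and uniform continuity give
$$\|(\pi^h-\pi^0)\varphi\|_\infty\le Kh\|\varphi\|_\infty,\qquad\|(\pi^h-\pi^0)G_t^\theta-hs_t\|_\infty=o(h).\tag{3.3}$$

By Lemma 2.2, the operator $\pi^0\mathcal G_t$ preserves continuity and is monotone, concave and $1$-Lipschitz. Continuity in $x$, concavity in $h$ and the bound $\|\widetilde V_t^h-V_t^\theta\|_\infty\le h\sum_{l\ge t}\|s_l\|_\infty$ therefore propagate backward through (3.1). Finally,
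$$\begin{aligned}V_t^{\theta+hr}-\widetilde V_t^h={}&\pi^h\big(\mathcal G_tV_{t+1}^{\theta+hr}-\mathcal G_t\widetilde V_{t+1}^h\big)+(\pi^h-\pi^0)\big(\mathcal G_t\widetilde V_{t+1}^h-G_t^\theta\big)\\&+\big[(\pi^h-\pi^0)G_t^\theta-hs_t\big].\end{aligned}$$
By the Lipschitz bound and (3.3), the three terms have norms at most $\|V_{t+1}^{\theta+hr}-\widetilde V_{t+1}^h\|_\infty$, $KCh^2$ and $o(h)$. The error vanishes at time $T$, so it is $o(h)$ at every time. ∎

For concave families, differentiating a minimum requires no uniform convergence.

**Lemma 3.2** (Danskin–Valadier). *Let $Z$ be a compact metric space and let $\phi_h\in C(Z)$ for $h\in[0,h_0]$. Suppose that each map $h\mapsto\phi_h(z)$ is concave, with finite right derivative $\dot\phi(z)$ at $0$. Then $m(h)=\min_Z\phi_h$ has right derivative $\min_{Z^*}\dot\phi$ at $0$, where $Z^*=\operatorname{argmin}_Z\phi_0$.*

*Proof.* As $h\downarrow0$, the continuous functions
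$$\Phi_h=\frac{\phi_h-\phi_0}{h}+\frac{\phi_0-m(0)}{h}$$
increase to a limit $\Phi$, equal to $\dot\phi$ on $Z^*$ and to $+\infty$ elsewhere. Hence $(m(h)-m(0))/h=\min\Phi_h$ increases to some $\ell\le\inf\Phi$. The compact sets $\{\Phi_h\le\ell\}$ are nonempty and nested, so they have a common point. At that point $\Phi\le\ell$. ∎

### 3.2. Directional sensitivity on compact state–action spaces

Theorem 3.15 of [5] assumes both of the following conditions at every stage $t$. In each, $h$ ranges over the small nonzero numbers with $\theta+hr\in\Theta$.

- $(\mathrm S_V)$ The quotients $(V_t^{\theta+hr}-V_t^\theta)/h$ are equicontinuous on $\mathcal X$.
- $(\mathrm S_F)$ The quotients $(F_t^{\theta+hr}-F_t^\theta)/h$ are equicontinuous on $[0,\Lambda]\times\mathcal X\times A$.

**Theorem 3.3.** *Let Assumption 2.1 hold. Fix $\theta\in\Theta$, a direction $r$ and $(t,x,a)\in\mathcal T\times\mathcal X\times A$.*

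*(i) The derivatives $D_\theta^\pm V_t^\theta(\cdot)[r]$ exist, and the difference quotients are uniformly bounded for small $h$. Under $(\mathrm S_V)$, the derivatives are continuous and the quotients converge uniformly.*

*(ii) The derivatives $D^\pm_\theta G_t^\theta(x,a)[r]$ exist and are given by*
$$\begin{aligned}
D_\theta^+G_t^\theta(x,a)[r]&=\min_{\mathbb P\in\mathcal P_t^*(x,a,\theta)}\int D_\theta^+V_{t+1}^\theta(y)[r]\,\mathbb P(dy),\\
D_\theta^-G_t^\theta(x,a)[r]&=\max_{\mathbb P\in\mathcal P_t^*(x,a,\theta)}\int D_\theta^-V_{t+1}^\theta(y)[r]\,\mathbb P(dy).
\end{aligned}\tag{3.4}$$
*Moreover, $D_\theta^\pm V_T^\theta=0$ and*
$$D_\theta^\pm V_t^\theta(x)[r]=\int\Big(G_t^\theta(x,a)\langle\nabla_\theta\log\pi_t^\theta(x,a),r\rangle+D_\theta^\pm G_t^\theta(x,a)[r]\Big)\pi_t^\theta(x,da).\tag{3.5}$$

*(iii) Under $(\mathrm S_F)$, for every $\lambda^*\in\Lambda_t^{*,\theta}(x,a)$,*
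$$\begin{aligned}
D_\theta^+G_t^\theta(x,a)[r]&=\int\min_{y\in Y^*_{t,\theta,\lambda^*}(x,a;x')}D_\theta^+V_{t+1}^\theta(y)[r]\ \mathbb P_t^0(x,a,dx'),\\
D_\theta^-G_t^\theta(x,a)[r]&=\int\max_{y\in Y^*_{t,\theta,\lambda^*}(x,a;x')}D_\theta^-V_{t+1}^\theta(y)[r]\ \mathbb P_t^0(x,a,dx').
\end{aligned}\tag{3.6}$$

Taking the supremum over $\lambda^*$ in the first line of (3.6), and the infimum in the second, gives exactly the two formulas of [5, Theorem 3.15].

*Proof.* By (2.1), it is enough to treat right derivatives.

(i) By Proposition 3.1, the quotients $(\widetilde V_t^h-V_t^\theta)/h$ are bounded by $C$ and increase as $h\downarrow0$. They therefore have a pointwise limit $H_t$. By (3.2), the quotients of $V_t^{\theta+hr}$ differ from them by $o(1)$ uniformly, so $D_\theta^+V_t^\theta(\cdot)[r]=H_t$. The last assertion holds because an equicontinuous family that converges pointwise on a compact set converges uniformly.

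(ii) Put $u_h=f(t,x,a,\cdot)+\widetilde V_{t+1}^h$. We apply Lemma 3.2 on $Z=\mathbb B_t(x,a)$ to $\phi_h(\mathbb P)=\int u_h\,d\mathbb P$. Bounded convergence gives $\dot\phi(\mathbb P)=\int H_{t+1}\,d\mathbb P$. Since
$$\min_Z\phi_h=\mathcal G_t\widetilde V_{t+1}^h(x,a)=G_t^{\theta+hr}(x,a)+o(h),$$
this proves (3.4). Differentiating (3.1) at $h=0$, again by bounded convergence, gives (3.5).

(iii) We drop $(x,a)$ from the notation and set
$$\widetilde F(h,\lambda)=\int\min_{y\in\mathcal X}\{u_h(y)+\lambda c(x',y)\}\,\mathbb P_t^0(dx')-\varepsilon^q\lambda .$$
Minima and integrals preserve concavity, so $\widetilde F$ is jointly concave. By (3.2), $\widetilde F(0,\cdot)=F_t^\theta$ and
$$F_t^{\theta+hr}(\lambda)=\widetilde F(h,\lambda)+o(h)\quad\text{uniformly in }\lambda.\tag{3.7}$$
The difference quotients in $h$ of the inner minimum are continuous in $x'$ and bounded by $C$. Lemma 3.2 on $Z=\mathcal X$ and bounded convergence give
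$$\psi(\lambda):=\partial_h^+\widetilde F(0,\lambda)=\int\min_{y\in Y^*_{t,\theta,\lambda}(x')}H_{t+1}(y)\ \mathbb P_t^0(dx').$$
By (3.7), $\psi$ is the pointwise limit of the quotients in $(\mathrm S_F)$. It is therefore continuous on $[0,\Lambda]$.

We have $G_t^{\theta+hr}\ge F_t^{\theta+hr}(\lambda^*)$, with equality at $h=0$. Hence $D_\theta^+G_t^\theta[r]\ge\psi(\lambda^*)$.

For the reverse inequality, take $\lambda\in[0,\Lambda]$ and $\alpha\in(0,1]$, and let $\lambda_\alpha=\alpha\lambda+(1-\alpha)\lambda^*$. Joint concavity, the tangent bound in $h$, and $\widetilde F(0,\cdot)\le G_t^\theta=\widetilde F(0,\lambda^*)$ give in turn
$$\alpha\widetilde F(h,\lambda)+(1-\alpha)G_t^\theta\ \le\ \widetilde F(\alpha h,\lambda_\alpha)\ \le\ \widetilde F(0,\lambda_\alpha)+\alpha h\,\psi(\lambda_\alpha)\ \le\ G_t^\theta+\alpha h\,\psi(\lambda_\alpha).$$
Subtract $(1-\alpha)G_t^\theta$, divide by $\alpha$ and let $\alpha\downarrow0$. This yields $\widetilde F(h,\lambda)\le G_t^\theta+h\psi(\lambda^*)$. Maximizing over $\lambda\in[0,\Lambda]$ and using (3.7), we obtain $G_t^{\theta+hr}\le G_t^\theta+h\psi(\lambda^*)+o(h)$, which proves (3.6). ∎

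**Remark 3.4.** Condition $(\mathrm S_F)$ was used only to let $\alpha\downarrow0$. For the first line of (3.6), it suffices that $\psi$ be upper semicontinuous at the single point $\lambda^*$.

### 3.3. Directional sensitivity in finite state–action spaces

The next statement recovers [5, Theorem 3.19].

**Corollary 3.5.** *Let $\mathcal X$ and $A$ be finite. Then (3.4) and (3.5) hold, and $\mathcal P_t^*(x,a,\theta)$ is a polytope. It consists of the second marginals of the minimizers of $\sum_{x',y}\gamma(x',y)\big(f(t,x,a,y)+V_{t+1}^\theta(y)\big)$ over*
$$\Gamma=\Big\{\gamma\ge0:\ \sum_y\gamma(\cdot,y)=\mathbb P_t^0(x,a,\cdot),\ \ \sum_{x',y}\gamma(x',y)c(x',y)\le\varepsilon^q\Big\}.$$

*Proof.* The formulas are Theorem 3.3(ii). By the definition of $\mathcal W_q$, the second-marginal map sends the polytope $\Gamma$ onto $\mathbb B_t(x,a)$. The objective depends only on that marginal. Thus $\mathcal P_t^*(x,a,\theta)$ is the linear image of the optimal face of $\Gamma$, and hence a polytope. ∎

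### 3.4. A vector-valued gradient representation

We return to compact spaces. The vector recursion of [5] needs neither stability condition, nor uniqueness of the multiplier.

**Corollary 3.6.** *Fix $\theta$. Suppose that for each $(t,x,a)$ there is a $\lambda^*\in\Lambda_t^{*,\theta}(x,a)$ such that $Y^*_{t,\theta,\lambda^*}(x,a;x')=\{y_t^*(x,a,x')\}$ for all $x'$. Then $D_\theta^\pm V_t^\theta[r]=\langle\nabla_\theta V_t^\theta,r\rangle$ and $D_\theta^\pm G_t^\theta[r]=\langle\nabla_\theta G_t^\theta,r\rangle$, where $\nabla_\theta V_T^\theta=0$ and*
$$\begin{aligned}
\nabla_\theta G_t^\theta(x,a)&=\int\nabla_\theta V_{t+1}^\theta\big(y_t^*(x,a,x')\big)\,\mathbb P_t^0(x,a,dx'),\\
\nabla_\theta V_t^\theta&=\pi_t^\theta\big(G_t^\theta\,\nabla_\theta\log\pi_t^\theta+\nabla_\theta G_t^\theta\big).
\end{aligned}$$

*Proof.* Let $u=f(t,x,a,\cdot)+V_{t+1}^\theta$ and $\mathbb P\in\mathcal P_t^*(x,a,\theta)$. Choose a coupling $\gamma$ of $\mathbb P_t^0(x,a,\cdot)$ and $\mathbb P$ with $\int c\,d\gamma\le\varepsilon^q$. Then
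$$G_t^\theta(x,a)=\int u\,d\mathbb P\ \ge\ \int\big(u(y)+\lambda^*c(x',y)\big)\,d\gamma-\varepsilon^q\lambda^*\ \ge\ F_t^\theta(\lambda^*;x,a)=G_t^\theta(x,a).$$
Equality forces $y=y_t^*(x,a,x')$ for $\gamma$-almost every $(x',y)$. The map $y_t^*(x,a,\cdot)$ has a closed graph and is therefore continuous. So the only worst-case law is the image of $\mathbb P_t^0(x,a,\cdot)$ under this map, and by Appendix A it is Borel in $(x,a)$. The claim now follows from (3.4) and (3.5) by backward induction. ∎

## 4. Examples

In both examples $T=2$, $q=1$, $A=\{-1,1\}$, $\Theta=[-\frac12,\frac12]$ and $\pi_t^\theta(x,a)=(1+a\theta)/2$. We take $\mathbb P_t^0\equiv\delta_0$, $g=0$ and $f(1,x,a,y)=ax$, so that $V_1^\theta(x)=\theta x$. Derivatives are taken at $\theta=0$ in the direction $r=1$.

### 4.1. A discontinuous derivative

Let $\mathcal X=[-1,1]$, $\varepsilon=2$ and $f(0,x,a,y)=xy$. The ball is all of $\mathcal P(\mathcal X)$, so $V_0^\theta(x)=-|x+\theta|$. The right derivative equals $1$ for $x<0$ and $-1$ for $x\ge0$. Hence $(\mathrm S_V)$ can fail even for polynomial data, while (3.4) and (3.5) remain valid.

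### 4.2. Failure of the dual formula without stability

Let $\mathcal X=\{0,1\}$, $\varepsilon=\frac12$ and $f(0,x,a,y)=1-y$. The worst-case law is $\frac12(\delta_0+\delta_1)$, so $G_0^\theta=(1+\theta)/2$ has derivative $\frac12$. At $\theta=0$ the dual objective is $\min\{1,\lambda\}-\lambda/2$, whose only maximizer is $\lambda^*=1$. Here $\psi=1$ on $[0,1)$ and $\psi(1)=0$, so (3.6) would give $0$. The remaining hypothesis in Theorem 3.3(iii) therefore cannot simply be dropped, even when $(\mathrm S_V)$ holds.

## Appendix A. Proof of the dynamic programming principle

Let $V_t^\theta$, $G_t^\theta$ and $\mathcal P_t^*$ be defined through the recursion (2.3). The functions are continuous by Lemma 2.2 and Assumption 2.1(ii). We check that $V_t^\theta$ is the robust value.

Every admissible kernel satisfies
$$\int\big(f(l,x,a,y)+V_{l+1}^\theta(y)\big)\,\mathbb P_l(x,a,dy)\ge G_l^\theta(x,a).$$
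By successive conditioning, the expected reward from $(t,x)$ is at least $V_t^\theta(x)$. Equality holds if $\mathbb P_l(x,a,\cdot)\in\mathcal P_l^*(x,a,\theta)$ for all $(l,x,a)$, so it remains to find such a Borel kernel.

The Kuratowski–Ryll-Nardzewski theorem [9] (see also [1, Chapter 18]) applies to correspondences with nonempty closed values in a Polish space. It gives a Borel selector provided that, for each open set, the points whose value meets that set form a Borel set. By continuity of $\mathbb P_l^0$, $f$, $V_{l+1}^\theta$ and $G_l^\theta$, the correspondence $(x,a)\mapsto\mathcal P_l^*(x,a,\theta)$ has a compact graph. The points whose value meets a given closed set thus form a closed set. Every open subset of $\mathcal P(\mathcal X)$ is a countable union of closed sets, so the theorem applies. ∎
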